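# Non-Separable Measurements of *N* Copies Can Increase Estimation Efficiency Nearly *N*-Fold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill and Massar asked how much more efficient a joint measurement of $N$ copies of an $m$-level system can be than separable measurements. We determine the largest gain, up to universal constant factors, for local (Cramér–Rao) estimation at every full-rank state $\rho$. Over all models through $\rho$ with at most $n$ parameters, and all quadratic costs, it is of order $\min\{n,\sum_i\min(1,Np_i)\}$, where the $p_i$ are the eigenvalues of $\rho$. The gain never exceeds $N$, and we show that this bound is asymptotically sharp. It is approached for fixed $N$ as the largest eigenvalue tends to zero, and, at suitable states, whenever $N/m\to0$. For a random model through the fully mixed state, with $n\le m^2/16$, the attainable fraction of the Helstrom information is with high probability of order $\min\{1,\,N/n+\sqrt N/m\}$. If also $n\le m$, the same gain holds for the finite-sample minimax error on a ball of states.

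## I. Introduction

Gill and Massar [1] proved that a separable measurement of $N$ copies of an $m$-level system satisfies $\operatorname{Tr}H^{-1}I\le N(m-1)$. Here $I$ is the Fisher information matrix of the measurement and $H$ is the Helstrom matrix of one copy. They left open how much can be gained by *non-separable* measurements.

Slater [2] computed this trace for the two-level measurements of Vidal *et al.* [3] with $N\le7$, and obtained $2N-1$ in the pure state limit. The improvement there is less than a factor of two, and for $N\ge4$ it is somewhat greater at more mixed states. This suggests asking how the gain depends on $N$ and on the spectrum.

Later work has mostly concerned complete tomography. Zhu and Hayashi [4] bounded the trace by $3(m-1)$ for $N=2$. The worst-case number of copies needed for tomography in trace distance is now known to fall by a factor of order $\min(\sqrt N,m)$ when $N$ copies are measured together [5–8].

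For general models less is known. Das *et al.* [9], with no restriction on $N$, found a ratio $m+1$ for tomography of the fully mixed state, and a ratio of at most $n$ for $n$ parameters. Chen, Gong and Zhou [10] showed that, at high precision, $N$-copy measurements gain at most a factor of order $N$. We know of no earlier result deciding whether that factor is attained, or giving the largest gain as a function of the state.

We show that the largest gain is governed by

$$
D_N(\rho)=\sum_{i=1}^m\min(1,Np_i). \tag{1}
$$

The expected number of *distinct* indices in $N$ independent draws from $(p_i)$ is $\sum_i[1-(1-p_i)^N]$. This lies between $(1-1/e)D_N$ and $D_N$, so the quantum gain has the order of a classical occupancy number. It is bounded in Slater's pure state limit, for every model and dimension. At the fully mixed state it is of order $\min(N,m)$, so the $\sqrt N$ law of tomography does not describe the full power of non-separable measurements.

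Sec. II defines the gain, and sec. III determines its order. In sec. IV we show that the factor $N$ is approached with constant one. In sec. V we study typical models, which pass from the linear law to the square-root law as the number of parameters grows.

## II. Fisher Information Matrices and the Gain in Efficiency

Let $\rho$ be diagonal in the basis $e_1,\dots,e_m$, with eigenvalues $p_1\ge\dots\ge p_m>0$ and $m\ge2$. A *model* through $\rho$ is a smooth family $\rho_\theta$ with $\rho_0=\rho$, whose derivatives $X_1,\dots,X_n$ at $\theta=0$ are linearly independent.

For any family of matrices we write $X(x)=\sum_ax_aX_a$, where $x$ is a real vector. The normalized trace of $B$ is $\langle B\rangle$, and its operator norm is $\|B\|$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

A traceless Hermitian perturbation $X$ of $\rho$ perturbs $\rho^{\otimes N}$ by

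$$
X^{[N]}=\sum_{k=1}^N\rho^{\otimes(k-1)}\otimes X\otimes\rho^{\otimes(N-k)}.
$$

The Fisher information of an oprom (operator-valued probability measure) $M$ on $N$ copies, and the Helstrom information of one copy, are the quadratic forms

$$
I_M(X)=\sum_\xi\frac{(\operatorname{Tr}M_\xi X^{[N]})^2}{\operatorname{Tr}M_\xi\rho^{\otimes N}},
\qquad
H(X)=\sum_{i,j}\frac{2|X_{ij}|^2}{p_i+p_j}.
$$

Sums over continuous outcomes are integrals. The same letters denote the matrices of these forms on a model. We use four standard facts.

- The Helstrom bound is $I_M\le NH$ [11].
- Refining an oprom, for instance into rank-one elements, cannot decrease $I_M$.
- Choosing an oprom at random, and recording the choice, averages $I_M$.
- If the mean of a statistic $f$ has derivative $\dot f$ along $X$, then $I_M(X)\ge\dot f^{\,2}/\mathbb Ef^2$ (the Cramér–Rao inequality).

For a model and a cost matrix $W>0$, put

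$$
C_N=N\inf_M\operatorname{Tr}WI_M^{-1},
$$

where $M$ ranges over oproms on $N$ copies. Thus $C_N/T$ is the optimal Cramér–Rao cost when $T$ copies are measured in blocks of $N$. Clearly $C_N\le C_1$. The *largest gain* at $\rho$ is

$$
G_{N,n}(\rho)=\sup\frac{C_1}{C_N},
$$

taken over all $W$ and all models through $\rho$ with at most $n$ parameters. We write $G_N(\rho)$ when $n$ is unrestricted.

The following known observations (cf. [1,10]) show that $G_N\le N$, and that $C_1$ is also the optimal cost for separable measurements. Call an oprom *separable* if its elements are positive combinations of tensor products of positive operators. This includes the sequential measurements of [1].

**Lemma 1.** *For each oprom $M$ on $K$ copies there is a one-copy oprom $M'$ with $I_M\le K^2I_{M'}$. If $M$ is separable, $K^2$ can be replaced by $K$.*

*Proof.* Let $M^{(k)}$ be the one-copy oprom obtained by putting the known state $\rho$ into all inputs of $M$ except the $k$-th. At $\rho$ it has the same outcome distribution as $M$. The score (logarithmic derivative) of $M$ is the sum of the scores $s_k$ of the $M^{(k)}$. Hence $I_M\le K\sum_kI_{M^{(k)}}$, and we let $M'$ choose $k$ uniformly.

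If $M$ is separable, first refine it into product elements. Then $\mathbb E s_ks_l=(\operatorname{Tr}X)^2=0$ for $k\ne l$, so $I_M=\sum_kI_{M^{(k)}}$. ∎

## III. Analysis of the Gain for *N* Copies of an *m*-Level System

**Theorem 1.** *There is a universal $c>0$ such that, for every full-rank $\rho$ and all $N,n\ge1$,*

$$
c\,\min\{n,D_N(\rho)\}\ \le\ G_{N,n}(\rho)\ \le\ \min\{n,\ N,\ 15D_N(\rho)\}.
$$

*Moreover, for each oprom $M$ on $N$ copies there is a one-copy oprom $M^*$ such that*

$$
I_M(X)\le15\,N D_N(\rho)\,I_{M^*}(X)\quad\text{for all }X. \tag{2}
$$

Throughout this section $D=D_N(\rho)$.

### A. The upper bound

The bound $N$ is Lemma 1. For the known bound $n$, choose an $H$-orthonormal basis $X_a$ for the model, and measure the symmetric logarithmic derivative of a uniformly chosen $X_a$. The Cramér–Rao inequality gives $I(X(x))\ge|x|^2/n$. Thus $I\ge H/n$ on the model, whereas $I_M\le NH$.

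It remains to prove (2). Let $k$ be the number of eigenvalues with $Np_i\ge1$, and let $\tau=\sum_{i>k}p_i$. Then $D=k+N\tau$. If $k=0$, we have $D=N$ and Lemma 1 applies, so assume $k\ge1$.

Define the *label measurement* by the projectors onto $e_1,\dots,e_k$ and the projector onto their orthogonal complement, which we call the *tail*. Write $X=X'+X''$, where $X'$ is the block-diagonal part of $X$ for these projectors.

#### 1. The block-diagonal part

The label measurement leaves $\rho+\theta X'$ unchanged on average. Along $X'$ we may therefore apply it to every copy before $M$, and record the labels, without losing information.

Given the labels, the copies outside the tail are in known pure states. The remaining $K$ copies are in the normalized tail state, whose derivative we denote by $\tilde X$. The number $K$ is binomial with parameters $N$ and $\tau$.

Apply Lemma 1 to each label string, and mix the resulting oproms with weights proportional to $K^2$ times the probability of the string. This gives a one-copy oprom $M_0$ on the tail. By the chain rule for Fisher information,

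$$
I_M(X')\le NI_{\rm label}(X)+\mathbb E[K^2]\,I_{M_0}(\tilde X).
$$

The last term is absent if the tail is empty.

Let $M'$ measure the label of one copy, and then apply $M_0$ if the copy is in the tail. Its information is $I_{M'}(X)=I_{\rm label}(X)+\tau I_{M_0}(\tilde X)$. Since $\mathbb EK^2\le N\tau(1+N\tau)\le N\tau D$, we obtain

$$
I_M(X')\le ND\,I_{M'}(X). \tag{3}
$$

#### 2. The off-diagonal part

Here we use a randomized measurement, in the spirit of those designed for nearly low-rank states in [12]. Take independent uniform phases $\zeta_j$, and for $i\le k$ set

$$
v_i=e_i+D^{-1/2}\sum_{j>i}\zeta_je_j.
$$

We have $\sum_{i\le k}\mathbb E\,v_iv_i^\dagger\le(1+k/D)\mathbb 1\le2\cdot\mathbb 1$. The elements $\frac12v_iv_i^\dagger\,d\zeta$ can therefore be completed to an oprom $M''$.

Because $Np_i\ge1$,

$$
v_i^\dagger\rho v_i\le p_i+\frac{kp_i+\tau}{D}\le2p_i.
$$

Orthogonality of characters in the phases gives $\mathbb E(v_i^\dagger Xv_i)^2\ge\frac2D\sum_{j>i}|X_{ij}|^2$. Consequently

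$$
I_{M''}(X)\ge\frac1{2D}\sum_{i\le k}\sum_{j>i}\frac{|X_{ij}|^2}{p_i}
\ge\frac{H(X'')}{8D}\ge\frac{I_M(X'')}{8ND}. \tag{4}
$$

#### 3. Combination

Let $M^*$ use $M'$ with probability $\frac14$ and $M''$ with probability $\frac34$. The function $\sqrt{I_M}$ is a seminorm. By (3), (4) and the Cauchy–Schwarz inequality,

$$
I_M(X)\le ND\Big(\sqrt{I_{M'}(X)}+\sqrt{8I_{M''}(X)}\Big)^2
\le ND\Big(4+\frac{32}3\Big)I_{M^*}(X).
$$

This proves (2).

### B. A non-separable measurement

We couple all the copies to one set of Gaussian pointers. The construction is that of Arthurs and Kelly [13], and related collective couplings appear in [14,15]. The pointer noise is incurred once per block, while the signal grows with $N$.

**Lemma 2.** *Let $L_1,\dots,L_n$ be traceless Hermitian $d\times d$ matrices with $\|L_a\|\le1$ and $\langle L(x)^2\rangle\le|x|^2$. For $0<w\le1$ consider the states*

$$
\sigma_\theta=\frac wd\big(\mathbb 1+L(\theta)\big)\oplus(1-w). \tag{5}
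$$

*Let $z\in\mathbb R^n$ be a centered Gaussian vector with covariance $\nu\mathbb 1$. Define $\Lambda_x$ and a real matrix $R$ by*

$$
\Lambda_x=\int_0^1e^{-isL(z)}L(x)e^{isL(z)}\,ds,
\qquad
x\cdot R\theta=\mathbb E_z\langle L(\theta)\Lambda_x\rangle.
$$

*There is an oprom on $N$ copies whose outcome $y\in\mathbb R^n$ satisfies $\mathbb E_\theta y=NwR\theta$ and*

$$
\mathbb E_\theta(x\cdot y)^2=\frac{|x|^2}{4\nu}+N\,\mathbb E_z\operatorname{Tr}\sigma_\theta\Lambda_x^2+N(N-1)\,\mathbb E_z(\operatorname{Tr}\sigma_\theta\Lambda_x)^2, \tag{6}
$$

*where $\Lambda_x$ is extended by zero. At $\theta=0$, for unit $x$,*

$$
x\cdot Ix\ge\frac{(Nw)^2(x\cdot Rx)^2}{1/(4\nu)+Nw}. \tag{7}
$$

*If $\nu=1/(2n)$, then $x\cdot Rx\ge\frac23\langle L(x)^2\rangle$.*

*Proof.* Let $\varphi$ be the positive square root of the density of $z$, and put $U(z)=(e^{iL(z)}\oplus1)^{\otimes N}$. Apply the isometry $\psi\mapsto\varphi(z)U(z)\psi$, and measure the commuting operators $y=-i\nabla_z$. Duhamel's formula gives

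$$
(x\cdot y)\,\varphi U\psi=U\Big(-i\,x\cdot\nabla\varphi+\varphi\sum_{k=1}^N\Lambda_x^{(k)}\Big)\psi,
$$

where the superscript indicates the copy.

The formula for the mean follows from $\int\varphi\nabla\varphi=0$ and $\langle\Lambda_x\rangle=0$. In the squared norm the cross term vanishes, since $\varphi$ is real and $\Lambda_x$ is Hermitian. This gives (6).

At $\theta=0$ the last term of (6) is zero, and $\langle\Lambda_x^2\rangle\le\langle L(x)^2\rangle$. The Cramér–Rao inequality for $x\cdot y$ gives (7).

Finally, put $B=L(x)$ and use the norm $\|Y\|_*^2=\langle Y^\dagger Y\rangle$. Then

$$
\langle Be^{-isL(z)}Be^{isL(z)}\rangle
=\langle B^2\rangle-\tfrac12\|e^{-isL(z)}Be^{isL(z)}-B\|_*^2
\ge\langle B^2\rangle-\tfrac{s^2}2\|[L(z),B]\|_*^2.
$$

Also $\mathbb E\|[L(z),B]\|_*^2=\nu\sum_a\|[L_a,B]\|_*^2\le4n\nu\langle B^2\rangle$. Integrating over $s$ yields $x\cdot Rx\ge(1-\frac23n\nu)\langle B^2\rangle$. ∎

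### C. Nearly isometric families of matrices

We need models on which every one-copy measurement is inefficient. They come from Euclidean sections of the operator-norm ball [16]. The incompatibility of random observables on one copy has been studied in [17].

We use the Chevet–Gordon inequalities [18], combined with Gaussian concentration. Let $\mathcal G$ be a standard real Gaussian matrix with $s$ rows. Let $\mathcal T$ be a compact set in the ball of radius $\varrho$, with width $\ell=\mathbb E\sup_{t\in\mathcal T}g\cdot t$, where $g$ is a standard Gaussian vector. For $h>0$, each of the following holds with probability at least $1-e^{-h^2/2}$:

$$
\sup_{\mathcal T}|\mathcal Gt|\le\varrho\sqrt s+\ell+h\varrho,
\qquad
\inf_{\mathcal T}|\mathcal Gt|\ge\sqrt{s-1}-\ell-h. \tag{8}
$$

For the second inequality $\mathcal T$ must lie on the unit sphere.

**Lemma 3.** *Suppose $\delta=9\sqrt{r/s}<1$. There are real $s\times r$ matrices $A_1,\dots,A_r$ such that, for all $x\in\mathbb R^r$ and $u\in\mathbb C^r$,*

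$$
(1-\delta)|x||u|\le|A(x)u|\le|x||u|,
\qquad
\Big\|\sum_aA_aA_a^T\Big\|\le\Big(1+\frac r{\sqrt s}\Big)^2.
$$

*Proof.* Take $\mathcal G$ of size $s\times r^2$, and $h=2$. The real unit vectors $x\otimes u$ form a set of width at most $2\sqrt r$. Apply both inequalities (8) to this set, and the first to the whole unit sphere, whose width is at most $r$. Since $3e^{-2}<1$, some $\mathcal G$ satisfies all three.

Set $A(x)u=\mathcal G(x\otimes u)/(\sqrt s+2\sqrt r+2)$. The stated bounds follow for real $u$. They extend to complex $u$ because $A(x)$ is real. ∎

### D. The lower bound

If $D<650$, the bound $G_{N,n}\ge1$ suffices. Otherwise put

$$
r=\min\{n,\lfloor D/650\rfloor\},\qquad s=324r,\qquad d=r+s\le D/2.
$$

Take the matrices of Lemma 3, for which $\delta=\frac12$, and define

$$
L(x)=\begin{pmatrix}0&A(x)^T\\A(x)&0\end{pmatrix}.
$$

Then $\|L(x)\|\le|x|$ and $\langle L(x)^2\rangle\ge|x|^2/650$.

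#### 1. The model

Divide the ordered eigenvectors into $\lfloor m/d\rfloor$ consecutive blocks of size $d$, leaving any remainder unused. Let $\rho_b$ be the diagonal matrix of the first $r$ eigenvalues in block $b$. Let $q_b$ be the smallest of these, and set $Q=\sum_bq_b$. Note that $rQ\le1$.

The next $d$ eigenvalues after $q_b$, or as many as exist, are at most $q_b$. These groups cover all but at most $d$ of the eigenvalues. Hence $D\le d+NdQ$, and

$$
NdQ\ge D/2. \tag{9}
$$

Our model is $\rho+X(\theta)$, with $W=\mathbb 1$ and

$$
X(x)=\bigoplus_b\sqrt{q_b}\begin{pmatrix}0&\rho_b^{1/2}A(x)^T\\A(x)\rho_b^{1/2}&0\end{pmatrix},
$$

extended by zero on the unused levels. It has $r$ parameters.

#### 2. Separable measurements

Let $v$ have components $(u_b,u_b')\in\mathbb C^r\oplus\mathbb C^s$ in block $b$. For unit $x$,

$$
|v^\dagger X(x)v|\le2\sum_b\sqrt{q_b}\,|u_b'|\,|\rho_b^{1/2}u_b|
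\le2\Big(\sum_bq_b|u_b'|^2\Big)^{1/2}(v^\dagger\rho v)^{1/2}.
$$

Taking the supremum over $x$ gives

$$
\frac{\sum_a(v^\dagger X_av)^2}{v^\dagger\rho v}\le4\sum_bq_b|u_b'|^2.
$$

Summing over a rank-one oprom shows that $\operatorname{Tr}I\le4sQ$ on one copy. Since $\operatorname{Tr}I^{-1}\ge r^2/\operatorname{Tr}I$,

$$
C_1\ge\frac{r^2}{4dQ}. \tag{10}
$$

#### 3. Non-separable measurements

We first flatten the spectrum of each copy. Let $F_b=\sqrt{q_b}\,\rho_b^{-1/2}\oplus\mathbb 1_s$ map block $b$ to a common space $\mathbb C^d$, and let it vanish elsewhere. Then $\sum_bF_b^\dagger F_b\le\mathbb 1$. Since the eigenvalues are ordered,

$$
\Delta=Q\mathbb 1-\sum_bF_b\rho F_b^\dagger\ge0,
\qquad
\operatorname{Tr}\Delta\le dQ\le325.
$$

Thus

$$
Y\mapsto\frac1{326}\Big(\sum_bF_bYF_b^\dagger+\Delta\operatorname{Tr}Y\Big)
$$

is completely positive and does not increase the trace. Send the missing weight to one additional level.

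The resulting channel maps $\rho+X(\theta)$ to (5), with $w=dQ/326$. By (9), $Nw\gtrsim r$. Lemma 2, with $\nu=1/(2r)$, now provides an oprom satisfying

$$
I\gtrsim\frac{(Nw)^2}{r+Nw}\,\mathbb 1\gtrsim Nw\,\mathbb 1.
$$

Therefore $C_N\lesssim r/(dQ)$. Comparison with (10) gives $C_1/C_N\gtrsim r\gtrsim\min(n,D)$. This completes the proof of Theorem 1. ∎

## IV. Sharpness of the Factor *N*

**Theorem 2.**

*(a) For fixed $N$, $G_N(\rho)\to N$ uniformly over full-rank states as $p_1\to0$.*

*(b) For all $N\ge1$ and $m\ge2$, the supremum over full-rank $m$-level states satisfies*

$$
N\big[1-O\big((N/m)^{1/6}\big)\big]\le\sup_\rho G_N(\rho)\le N.
$$

By Theorem 1, a gain of order $N$ requires $m\gtrsim N$. So the dimension needed in (b) has the smallest possible order.

### A. Highly mixed states

To prove (a), take $d=2^n$ and the Pauli products

$$
L_a=\sigma_z^{\otimes(a-1)}\otimes\sigma_x\otimes\mathbb 1^{\otimes(n-a)}.
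$$

They have zero diagonal and anticommute, so $L(x)^2=|x|^2\mathbb 1$.

Divide the spectrum into consecutive blocks of size $d$, leaving any remainder unused. This time let $\rho_b$ be the whole of block $b$, with least eigenvalue $q_b$. Take $W=\mathbb 1$ and

$$
X(x)=\bigoplus_b\rho_b^{1/2}L(x)\rho_b^{1/2}.
$$

Since $|v^\dagger X(x)v|\le|x|\,v^\dagger\rho v$, every one-copy oprom has $\operatorname{Tr}I\le1$. Hence $C_1\ge n^2$.

The filters $\sqrt{q_b}\,\rho_b^{-1/2}$ convert this model into (5), with $w=d\sum_bq_b$. The number $dq_b$ is at least the mass of the next block, complete or not. Thus $w\ge1-dp_1$.

For a unit vector $x$, let $\alpha$ be its angle with $z$. Anticommutation gives

$$
\langle L(x)\Lambda_x\rangle=\cos^2\alpha+\sin^2\alpha\,\frac{\sin2|z|}{2|z|}.
$$

Choose $\nu=\pi^2/(16n)$. The expectation $\kappa_n$ of this expression does not depend on $x$. As $n\to\infty$, we have $|z|\to\pi/4$ and $\cos\alpha\to0$ in probability, so $\kappa_n\to2/\pi$. By (7),

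$$
\frac{C_1}{C_N}\ge N\,\frac{w^2\kappa_n^2}{4/\pi^2+N/n}.
$$

Let first $p_1\to0$ and then $n\to\infty$. ∎

### B. Dimension proportional to *N*

To prove (b), put $\eta=(N/m)^{1/6}$. We may assume that $\eta$ is below a small universal constant. Set

$$
r=\lceil\eta^2m\rceil,\qquad s=m-r,\qquad\beta=r/\sqrt s.
$$

Then $\delta=O(\eta)$ in Lemma 3, and $\beta\ge\sqrt N/\eta$. With the matrices of that lemma, take $W=\mathbb 1$ and

$$
\rho=\frac{1-\epsilon}r\mathbb 1_r\oplus\frac\epsilon s\mathbb 1_s,
\qquad
X(x)=\frac1r\begin{pmatrix}0&A(x)^T\\A(x)&0\end{pmatrix}.
$$

For $v=(u,u')$ we have $\sum_a(v^\dagger X_av)^2\le4|u|^2|u'|^2/r^2$ and $v^\dagger\rho v\ge(1-\epsilon)|u|^2/r$. As in sec. III D 2, it follows that

$$
C_1\ge\frac{(1-\epsilon)r^3}{4s}=\frac{(1-\epsilon)r\beta^2}4. \tag{11}
$$

#### 1. The measurement

We construct it at $\epsilon=0$, using a square-root measurement [19]. Let $\mathcal H_0=(\mathbb C^r)^{\otimes N}$, and let $\mathcal H_1$ be the subspace in which exactly one copy lies in $\mathbb C^s$. Put

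$$
B(x)=\sum_kA(x)^{(k)}:\mathcal H_0\to\mathcal H_1.
$$

Then $\rho^{\otimes N}=r^{-N}\mathbb 1_{\mathcal H_0}$ and $X(x)^{[N]}=r^{-N}(B(x)+B(x)^T)$.

Define the real matrix $\mathcal B$ by $\mathcal B(x\otimes u)=B(x)u$. Let $\Gamma=\mathcal B^T\mathcal B$, and write the polar decomposition as $\mathcal B=V\Gamma^{1/2}$. For $a\le r$, and $u$ in the standard basis of $\mathcal H_0$, set

$$
v_{a,u,\pm}=2^{-1/2}\big(r^{-1/2}u\pm V(e_a\otimes u)\big).
$$

The operators $vv^\dagger$ sum to $\mathbb 1_{\mathcal H_0}\oplus VV^T\le\mathbb 1$, so they can be completed to an oprom.

#### 2. Its Fisher information

Each of these outcomes has probability $r^{-N}/(2r)$. Its derivative along $x$ is

$$
\pm r^{-N-1/2}(e_a\otimes u)^T\Gamma^{1/2}(x\otimes u).
$$

For unit $x$, define the state $\omega(Y)=r^{-N}\sum_u(x\otimes u)^TY(x\otimes u)$. The Cauchy–Schwarz inequality, followed by Hölder's inequality, gives

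$$
x\cdot Ix\ge4r^{-N}\sum_{a,u}\big[(e_a\otimes u)^T\Gamma^{1/2}(x\otimes u)\big]^2
\ge4\,\omega(\Gamma^{1/2})^2\ge\frac{4\,\omega(\Gamma)^3}{\omega(\Gamma^2)}.
$$

The terms of $B(x)$ belonging to different copies have orthogonal ranges. Hence $B_a^TB(x)=\sum_k(A_a^TA(x))^{(k)}$. Lemma 3 then gives $\omega(\Gamma)\ge N(1-\delta)^2$ and

$$
\omega(\Gamma^2)=N\sum_a\langle A(x)^TA_aA_a^TA(x)\rangle+N(N-1)\sum_a\langle A_a^TA(x)\rangle^2
\le N(1+\beta)^2+N^2.
$$

Here the second sum equals $\sup_{|x'|=1}\langle A(x')^TA(x)\rangle^2$, which is at most one. Therefore

$$
I\ge\frac{4(1-\delta)^6N^2}{(1+\beta)^2+N}\,\mathbb 1.
$$

Only outcomes of positive probability were used, so their contribution to $I$ is continuous at $\epsilon=0$. Let $\epsilon\downarrow0$ and use (11). We obtain

$$
\sup_\rho G_N(\rho)\ge N\,\frac{(1-\delta)^6\beta^2}{(1+\beta)^2+N}=N[1-O(\eta)].\qquad∎
$$

## V. Typical Models through the Fully Mixed State

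### A. Cramér–Rao costs

Choose a uniformly random $n$-dimensional subspace of the traceless Hermitian matrices as the tangent space at $\rho=\mathbb 1/m$. Take the Bures cost $W=H$, for which the Helstrom bound is $C_N\ge n$.

**Theorem 3.** *Let $1\le n\le m^2/16$. With probability $1-O(e^{-cm})$, for a universal $c>0$, the following holds for all $N$ simultaneously:*

$$
\frac n{C_N}\asymp\min\Big\{1,\ \frac Nn+\frac{\sqrt N}m\Big\}. \tag{12}
$$

In particular, blocks of order $n$ copies are necessary and sufficient to come within a constant factor of the Helstrom bound in such a model.

*Proof.* Span the subspace by independent standard Gaussian traceless Hermitian matrices $g_a$. There is a universal $c_0$ with $\mathbb E\|g_a\|\le c_0\sqrt m$. Put

$$
L_a=\frac{g_a}{(c_0+2)\sqrt m},\qquad\rho_\theta=\frac{\mathbb 1+L(\theta)}m.
$$

With the stated probability we have

$$
|x|^2\lesssim\langle L(x)^2\rangle\le|x|^2,\qquad\|L_a\|\le1, \tag{13}
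$$

and, for every Hermitian $B$,

$$
\sum_a(\operatorname{Tr}L_aB)^2\le(\operatorname{Tr}|B|)^2+\frac nm\operatorname{Tr}B^2. \tag{14}
$$

The first part of (13) is (8) on the unit sphere of $\mathbb R^n$, with $h=m/4$. The second follows from Gaussian concentration and a union bound.

For (14), apply (8) with $h=\sqrt m$ to the traceless parts of the matrices satisfying $\operatorname{Tr}|B|\le1$ and $\operatorname{Tr}B^2\le m/n$. This set has width at most $c_0\sqrt m$ and radius at most $\min(1,\sqrt{m/n})$. The left side of (14) is therefore at most one on it, and homogeneity gives the claim.

*Attainability.* Since $x\cdot Hx=\langle L(x)^2\rangle$, Lemma 2 gives an oprom with $I\gtrsim N^2H/(n+N)$.

We also use the estimator of [6] (Theorem 1.9 of the second paper, with the bound $2\sqrt N$ on the mean length of the Young diagram stated there). It is an unbiased $N$-copy estimator $\hat\rho$ such that, for Hermitian $L$,

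$$
\operatorname{Var}(\operatorname{Tr}L\hat\rho)\le2N^{-1}\operatorname{Tr}\rho L^2+2N^{-3/2}\operatorname{Tr}L^2.
$$

By the Cramér–Rao inequality, its oprom has $I\ge NH/(2+2m/\sqrt N)$. The better of these two oproms gives the lower bound in (12).

*Converse.* The projectors onto the Schur–Weyl components, labelled by Young diagrams $\lambda$, commute with every $\rho_\theta^{\otimes N}$. We may thus assume that each oprom element is $vv^\dagger$, with $v$ in one component.

Let $\mu$ be the sum of the $N$ one-copy marginals of $v/|v|$. The score for $\theta_a$ is $\operatorname{Tr}L_a\mu$. We have $\mu\ge0$ and $\operatorname{Tr}\mu=N$. Also $\|\mu\|\le\lambda_1$, because no weight of the representation $\lambda$ has an entry above $\lambda_1$.

At the fully mixed state $\mathbb E\lambda_1\le N/m+2\sqrt N$ [20]. Hence (14) gives

$$
\operatorname{Tr}I\le N^2+\frac nmN\,\mathbb E\lambda_1\le2N^2+\frac{2nN^{3/2}}m.
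$$

Combine this with $C_N\gtrsim Nn^2/\sup_M\operatorname{Tr}I_M$ and $C_N\ge n$. ∎

### B. Finite samples

The linear gain does not depend on knowing the state approximately in advance.

**Corollary.** *Let $n\le m$, and let the $L_a$ satisfy (13) and (14). Suppose $T\ge N$ copies of $\rho_\theta$ are measured in blocks of at most $N$, with each measurement allowed to depend on earlier outcomes. Then*

$$
\inf\ \sup_{|\theta|\le1/4}\mathbb E_\theta|\hat\theta-\theta|^2\asymp\min\Big\{1,\ \frac{n^2}{T\min(N,n)}\Big\},
$$

*where the infimum is over measurement schemes and estimators. A non-adaptive scheme attains this order.*

*Proof.* Applying (14) to pure states gives $\|L(x)\|\le2|x|$. Thus $\frac1{2m}\mathbb 1\le\rho_\theta\le\frac3{2m}\mathbb 1$ throughout the ball. Put $N'=\min(N,n)$.

For the upper bound, apply Lemma 2 to blocks of $N'$ copies, with $w=1$ and $\nu=1/(2n)$. Since $x\cdot Rx\gtrsim|x|^2$, the matrix $R$ has a bounded inverse. The estimator $R^{-1}y/N'$ is unbiased on the whole ball. For each $z$,

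$$
\sum_a(\operatorname{Tr}\rho_\theta\Lambda_{e_a})^2=\sup_{|x|=1}\langle L(\theta)\Lambda_x\rangle^2\le1.
$$

So (6) gives $\mathbb E_\theta|y|^2\lesssim n^2$. Averaging over $\lfloor T/N'\rfloor$ blocks gives error $O(n^2/(TN'))$. The estimator $\hat\theta=0$ has error at most one.

For the lower bound, consider a block of $K$ copies. Its score along a unit vector $x$ has modulus at most

$$
K\,\big\|\rho_\theta^{-1/2}L(x)\rho_\theta^{-1/2}\big\|/m\le4K.
$$

Hence $\operatorname{Tr}I\le16K^2$. The Helstrom bound also gives $\operatorname{Tr}I\le2Kn$. By the chain rule, the whole adaptive experiment has $\operatorname{Tr}I\le16TN'$.

The van Trees inequality [21] bounds the Bayes error below by $n^2/(\mathbb E\operatorname{Tr}I+J)$. Here $J=\int|\nabla f|^2/f$, for a smooth prior density $f$ on a cube that vanishes on the boundary. Take $f\propto\prod_a\cos^2(2\pi\sqrt n\,\theta_a)$ on $|\theta_a|\le1/(4\sqrt n)$. Then $J=16\pi^2n^2$, which proves the claim. ∎

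## VI. Concluding Remarks

We have found that the largest local gain from measuring $N$ copies jointly, at any full-rank state, has the order of the occupancy number (1). For a fixed geometrically decaying spectral profile it grows as $\log N$. For $p_i\propto i^{-\alpha}$, with fixed $\alpha>1$, it grows as $N^{1/\alpha}$, and for a flat spectrum it grows as $N$. In each case the growth stops at order $m$.

Near a pure state the gain is at most $15[1+N(1-p_1)]$. The bounded ratio observed by Slater in that limit therefore holds for every model and every measurement.

The constants in Theorem 1 are far from optimal, and it would be of interest to find the best ones. We also do not know whether $G_N(\rho)/N\to1$ for all states with $Np_1\to0$. Theorem 2 proves this for fixed $N$, and for particular states when $N$ grows. Finally, Theorem 1 concerns the most favorable model through each state, and Theorem 3 concerns typical models through one state. Neither describes the full set of $N$-copy Fisher information matrices for an arbitrary given model.
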